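\documentclass{article}
\usepackage[a4paper, total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ev}{\mathcal E}
\newcommand{\ws}{w^*}
\newcommand{\wh}{\hat w}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the tight bounds for\\ maximum $\ell_1$-margin classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stojanovic, Donhauser and Yang determined the prediction error of the maximum $\ell_1$-margin classifier for Gaussian features and sparse ground truths. It is of order $\|\ws\|_1^{2/3}n^{-1/3}$, up to an explicit logarithmic factor, for clean labels, and of order $1/\sqrt{\log(d/n)}$ for noisy labels. We derive both theorems from one short argument. After Gaussian comparison, a single subgradient of the $\ell_1$-norm reduces the problem to a convex function of two variables, which only has to be evaluated at a bounded number of points. No order statistics, empirical process bounds or iterated refinements are needed. The argument also gives smaller remainders and failure probabilities under weaker sparsity assumptions, and it corrects a factor $\sqrt2$ in the constant stated for the noiseless case.
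\end{abstract}

\section{Introduction}

On linearly separable data, boosting and coordinate descent with small steps approach the largest possible $\ell_1$-margin \cite{Tel13}. The classifier that attains this margin is therefore a basic model for how such methods generalize in high dimensions. Upper bounds on its prediction error were proved in \cite{CKLG22}, and its limit for proportional $n$ and $d$ was computed in \cite{LS22}.

For sparse ground truths, Stojanovic, Donhauser and Yang \cite{SDY22} obtained matching upper and lower bounds. Their two theorems show that the classifier does not adapt to sparsity on clean data, and that it overfits benignly on noisy data. We are not aware of another proof of either. Their argument begins with a standard Gaussian comparison. Nearly all of its length goes into the resulting auxiliary problem, which raises two difficulties.

\paragraph{Problem 1: dimension reduction}
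The auxiliary problem couples the $\ell_1$-norm of a vector in $\RR^d$, its $\ell_2$-norm and its correlation with a Gaussian vector. In \cite{SDY22} this trade-off is followed along a random path of solutions of quadratic programs, whose shape and concentration are imported from \cite{WDY22}.
\begin{center}
\emph{(Q1): Can one explicit vector do the work of the whole path?}
\end{center}
In Section~\ref{sec:reduction} we show that it can. Soft thresholding the Gaussian vector at one deterministic level gives a lower bound on the $\ell_1$-norm, together with a vector that almost attains it.

\paragraph{Problem 2: uniform control}
The auxiliary problem also involves an empirical squared hinge loss on an unbounded domain. In \cite{SDY22} the domain is shrunk in three rounds, each with its own uniform bound on the loss, and separately for each theorem.
\begin{center}
\emph{(Q2): Is pointwise concentration enough?}
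\end{center}
In Section~\ref{sec:sketch} we explain why it is. Our lower bound is convex, so its values on a grid of constant size confine its sublevel set. Clean and noisy labels then differ only in the coefficients of a Taylor expansion.

\section{Setting}

We use the model of \cite{SDY22}. The samples $(x_i,y_i)_{i\le n}$ are i.i.d., with $x_i\sim\mathcal N(0,I_d)$ and $y_i=\xi_i\sgn\ip{x_i}{\ws}$. The ground truth has $\|\ws\|_2=1$ and support $S$ of size $s$, so that $1\le\|\ws\|_1\le\sqrt s$. In the \emph{noiseless} case $\xi_i=1$. In the \emph{noisy} case the law of $\xi_i\in\{-1,1\}$ given $x_i$ is $\PP_\sigma(\cdot\,;\ip{x_i}{\ws})$, where $\PP_\sigma$ does not depend on $n$ or $d$. We put $z_i=y_i\ip{x_i}{\ws}$. Throughout, $Z$ is a copy of $z_1$ and $G$ is an independent standard normal variable.

\begin{assumption}[Noise model]\label{ass}
The function $\nu\mapsto\EE(1-\nu Z)_+^2$ attains its minimum at some $\bar\nu>0$.
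\end{assumption}

This is the assumption of \cite{DRSY22,SDY22} without its piecewise continuity requirement. We call $w$ an \emph{interpolator} if $y_i\ip{x_i}{w}\ge1$ for all $i$. A \emph{maximum $\ell_1$-margin classifier} $\wh$ is an interpolator of least $\ell_1$-norm. Write $w_\perp=w-\ip{w}{\ws}\ws$. Whenever $\ip{w}{\ws}>0$, the prediction error of $w$ is
\begin{equation}\label{eq:risk}
R(w):=\PP_{x\sim\mathcal N(0,I_d)}\big(\sgn\ip xw\ne\sgn\ip x{\ws}\big)
=\frac1\pi\arctan\frac{\|w_\perp\|_2}{\ip{w}{\ws}} .
\end{equation}

\section{Main Results}

For real $m\in(0,d)$, define $t_m>0$ by $\PP(|G|>t_m)=m/d$. On the events in the two theorems below, $\wh$ exists and the bound holds for every choice of $\wh$.

\subsection{Main result for noiseless observations}

Let $m\in(0,d)$ solve
\begin{equation}\label{eq:m}
m^3=\frac{24}{\pi}\big(n\,t_m\|\ws\|_1\big)^2 .
\end{equation}
There is exactly one solution, because $m^3/t_m^2$ increases from $0$ to $\infty$. The same parameter is used in \cite{SDY22}.

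\begin{theorem}[Noiseless classification]\label{thm:clean}
For every $A>0$ there are constants $\kappa,c,C>0$ with the following property. If all $\xi_i=1$, $d\ge\kappa m$ and $s\le Am/\log^3(d/m)$, then
\[
\left|R(\wh)-\left(\frac{\kappa_0\|\ws\|_1^2}{n\log^{1/2}(d/m)}\right)^{1/3}\right|
\le C\left(\frac{\|\ws\|_1^2}{n\log^2(d/m)}\right)^{1/3},
\qquad \kappa_0=\frac{8}{\sqrt6\,\pi^{5/2}},
\]
with probability at least $1-C\exp(-cm/\log^4(d/m))$.
\end{theorem}

The proof is in Appendix~\ref{app:main}, and Section~\ref{sec:overview} gives an overview.

\paragraph{Comparison with the original statement}
Theorem~1 of \cite{SDY22} assumes $s\le n^{2(1-7p)/3}$ and $\log d\lesssim n^p$ for some $p\in(0,\frac1{12})$. Since $m\ge n^{2/3}$, these conditions give $s\log^3(d/m)\lesssim n^{2/3-5p/3}\le m$, so they imply ours. The remainder there has $\log(d/m)$ in place of $\log^2(d/m)$, and the exponent of the failure probability has $n^{1/3}$ in place of $m$.

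\paragraph{The constant $\kappa_0$}
The value printed in \cite[Theorem~1]{SDY22} is $8/(\sqrt3\pi^{5/2})$. By Theorem~\ref{thm:clean}, that value cannot hold as $L=\log(d/m)\to\infty$. The discrepancy is only an arithmetic slip. Appendix~B of \cite{SDY22} finds
\[
\ip{\wh}{\ws}^2\sim(288\pi)^{-1/3}n^{2/3}\|\ws\|_1^{-4/3}L^{-2/3},
\qquad \|\wh_\perp\|_2^2\sim\frac1{3L},
\]
and inserting these into \eqref{eq:risk} gives $\sqrt{288\pi}/(3\sqrt3\pi^3)$, which is our $\kappa_0$.

\subsection{Main result for noisy observations}

\begin{theorem}[Noisy classification]\label{thm:noisy}
Let Assumption~\ref{ass} hold. For every $A>0$ there are constants $\kappa,c,C>0$, depending only on $A$ and $\PP_\sigma$, with the following property. If $d\ge\kappa n$ and $s\le An/\log^3(d/n)$, then
\[
\left|R(\wh)-\sqrt{\frac{\kappa_\sigma}{\log(d/n)}}\right|\le\frac{C}{\log(d/n)},
\qquad
\kappa_\sigma=\frac{\EE(1-\bar\nu Z)_+^2}{\pi^2\bar\nu^2\,\PP(\bar\nu Z<1)},
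\]
with probability at least $1-C\exp(-cn/\log^4(d/n))$.
\end{theorem}

\paragraph{Comparison with the original statement}
Theorem~2 of \cite{SDY22} assumes $s\lesssim n/\log^4(d/n)$ and has remainder $\log^{-3/4}(d/n)$. Its failure probability contains the term $\exp(-cn/\log^5(d/n))$. Its constant $\kappa_\sigma$ equals ours, because the second derivative of $\eta\mapsto\EE(1-\bar\nu Z-\eta G)_+^2$ at zero is $2\PP(\bar\nu Z<1)$. It therefore follows from Theorem~\ref{thm:noisy}.

\begin{remark}\label{rem}
The proof gives both bounds simultaneously for all interpolators with $\|w\|_1\le(1+A/L^2)\|\wh\|_1$, where $L$ is the logarithm appearing in the theorem.
\end{remark}

\subsection{Discussion of the assumptions}

Gaussianity is needed for the comparison step and for the tail of one coordinate. Sparsity enters only through \eqref{eq:sparse} below. In Theorem~\ref{thm:clean} the permitted sparsity grows with $\|\ws\|_1$. For example, if the non-zero entries of $\ws$ have equal magnitude, the condition reads $s\lesssim n/\log^4(d/m)$, which goes well beyond $n^{2/3}$.

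\section{Proof overview}\label{sec:overview}

We keep the two-step scheme of \cite{KZSS21,WDY22,SDY22}.
\begin{enumerate}
\item \emph{(Localization)} Some interpolator has $\ell_1$-norm at most a deterministic number $M$.
\item \emph{(Uniform convergence)} For all interpolators of such small norm, the pair $(\ip w{\ws},\|w_\perp\|_2)$ is close to a deterministic pair $(\nu_0,\eta_0)$.
\end{enumerate}
The only result that we use without proof is the (convex) Gaussian min-max theorem, or (C)GMT, stated in Appendix~\ref{app:tools}. It is also the starting point of \cite{SDY22}.

\paragraph{Notation}
We treat the two cases together, with the following parameters.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|cccc}
 & m & \nu_0 & \rho & L\\ \hline
\text{noiseless} & \text{as in \eqref{eq:m}} & \sqrt{2/\pi}\;n/m & 1/\sqrt3 & \log(d/m)\\
\text{noisy} & n\,\PP(\bar\nu Z<1) & \bar\nu & \EE[(1-\bar\nu Z)^2\mid\bar\nu Z<1]^{1/2} & \log(d/n)
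\end{array}
\]
Here $\PP(\bar\nu Z<1)>0$, since $|Z|$ has the law of $|G|$. In both cases we set
\[
t=t_m,\qquad \delta=\frac1{t^2},\qquad \theta=\frac{t\nu_0\|\ws\|_1}{\sqrt m},\qquad
\eta_0=\frac{\sqrt2\rho}{t},\qquad u_0=(1,\eta_0).
\]
Points of the plane are written $u=(\alpha,\eta)$, and $u(w)=(\ip w{\ws}/\nu_0,\|w_\perp\|_2)$. Constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $A$ and $\PP_\sigma$.

Lemma~\ref{lem:tail} gives $t^2=2L+O(\log L)$. By taking $\kappa$ large we may thus assume that $t$ exceeds any given constant. The sparsity assumption of either theorem gives
\begin{equation}\label{eq:sparse}
s\lesssim\delta^3m,\qquad\text{and hence}\qquad \theta/\nu_0\le t\sqrt{s/m}\lesssim\delta .
\end{equation}
In the noiseless case \eqref{eq:m} says exactly that $\theta^2=1/12$. Therefore
\begin{equation}\label{eq:theta}
\text{noiseless: }\ \theta=\rho/2\ \text{ and }\ 1/\nu_0=O(\delta),
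\qquad\quad \text{noisy: }\ \theta=O(\delta).
\end{equation}

\subsection{Preliminary step 1: application of the (C)GMT}

Let $g\in\RR^n$ and $h\in\RR^d$ be standard Gaussian vectors, independent of each other and of $z=(z_i)_{i\le n}$. For $u\in\RR^2$ define
\[
\phi_n(u)=\frac1{\sqrt m}\ \max_{\lambda\ge0,\ \|\lambda\|_2=1}\ip{\lambda}{\one-\alpha\nu_0z-\eta g}.
\]
This is a maximum of affine functions, so it is convex. It equals $\|(\one-\alpha\nu_0z-\eta g)_+\|_2/\sqrt m$ whenever the latter is non-zero. We call $w\in\RR^d$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\ip h{w_\perp}\ge\sqrt m\,\phi_n(u(w)).
\end{equation}

\begin{proposition}\label{prop:gmt}
For every deterministic compact set $K\subset\RR^d$,
\[
\PP(K\text{ contains an interpolator})\le2\,\PP(K\text{ contains an admissible vector}).
\]
If $K$ is also convex, then
\[
\PP(K\text{ contains no interpolator})\le2\,\PP(K\text{ contains no admissible vector}).
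\]
\end{proposition}

The proof is routine and is given in Appendix~\ref{app:gmt}.

\subsection{Preliminary step 2: reduction to a convex function of two variables}\label{sec:reduction}

Define $b,v\in\RR^d$ by
\[
\begin{aligned}
b_j&=0, & v_j&=\sgn(\ws_j) && \text{for } j\in S,\\
b_j&=\sgn(h_j)(|h_j|-t)_+, & v_j&=(h_j-b_j)/t && \text{for } j\notin S.
\end{aligned}
\]
Thus $b$ is the soft thresholding of $h$ off the support, and $v$ is a subgradient of the $\ell_1$-norm at $\ws$. The whole proof rests on the convex function
\[
\psi_n(u)=\theta\alpha+\phi_n(u)-\frac{\|h-tv\|_2}{\sqrt m}\,\eta .
\]

\begin{proposition}\label{prop:red}
Every admissible $w$ satisfies
\begin{equation}\label{eq:lower}
\frac t{\sqrt m}\|w\|_1\ge\psi_n(u(w)).
\end{equation}
If $b\neq0$, $\eta>0$, and $w=\nu_0\ws+\eta b/\|b\|_2$ satisfies \eqref{eq:adm} with equality, then
\begin{equation}\label{eq:upper}
\frac t{\sqrt m}\|w\|_1=\psi_n(1,\eta)+\frac{\|h-tv\|_2-\|b\|_2}{\sqrt m}\,\eta .
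\end{equation}
\end{proposition}

\begin{proof}
Let $u(w)=(\alpha,\eta)$. Since $\ip v{\ws}=\|\ws\|_1$,
\[
t\ip vw=\sqrt m\,\theta\alpha+\ip h{w_\perp}-\ip{h-tv}{w_\perp}.
\]
For \eqref{eq:lower}, use $\|v\|_\infty\le1$ on the left, and \eqref{eq:adm} and Cauchy--Schwarz on the right. For \eqref{eq:upper}, note that $b$ and $\ws$ have disjoint supports, and that $v_j=\sgn(w_j)$ whenever $w_j\ne0$. Hence $u(w)=(1,\eta)$, $\ip vw=\|w\|_1$ and $\ip{h-tv}{w_\perp}=\eta\|b\|_2$.
\end{proof}

\subsection{Proof sketch for bounding the auxiliary problem}\label{sec:sketch}

\paragraph{Step 1: evaluating $\psi_n$ on a grid}
About $m$ coordinates of $h$ exceed $t$ in absolute value, and their overshoots are nearly exponential with mean $1/t$. Hence $\|b\|_2\approx\|h-tv\|_2\approx\sqrt{2m}/t$ and $\ip hb\approx m$. Near $(1,0)$, a Taylor expansion gives, for some $\beta>0$,
\[
\psi_n(u)\approx\theta+\rho+\frac\beta2(\alpha-1)^2+\frac{\eta^2}{2\rho}-\frac{\sqrt2}{t}\eta .
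\]
The right side is smallest at $u_0$. We only need an approximation of this kind at a bounded number of points of $u_0+\delta\ZZ^2$.

\paragraph{Step 2: localization}
On the ray $\nu_0\ws+\eta b/\|b\|_2$, equality in \eqref{eq:adm} means $\eta t/\sqrt2\approx\rho$, which again singles out $\eta_0$. This agreement is the reason for the choice of $m$. By \eqref{eq:upper}, the lower bound \eqref{eq:lower} is then attained near $u_0$ up to $O(\delta^2)$.

\paragraph{Step 3: uniform convergence}
The corresponding sublevel set of $\psi_n$ is convex. It contains the grid points next to $u_0$ and misses those that are $N$ steps away, for a constant $N$. Such a set stays within $2N$ steps of $u_0$.

\paragraph{Novelty of the proof compared to the analysis in \cite{SDY22}}
The scheme, the comparison step and the values of $m$, $\nu_0$ and $\eta_0$ come from \cite{SDY22}. The analysis of the auxiliary problem differs in three ways.
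\begin{itemize}
\item Proposition~\ref{prop:red} replaces the parametric path, along with its convexity, monotonicity and concentration properties from \cite{WDY22}. The part of $w_\perp$ on $S$ needs no separate treatment.
\item Step~3 replaces the successive refinements, which take ten steps in the noiseless case and eight in the noisy case.
\item One scalar Bernstein inequality replaces the Dvoretzky--Kiefer--Wolfowitz inequality, the Rademacher complexity and Orlicz norm estimates, and Adamczak's inequality.
\end{itemize}

\section{Related Work}

\paragraph{Related work on error bounds}
The closest work is \cite{SDY22}, whose theorems we reprove. It builds on the analysis of minimum $\ell_1$-norm regression in \cite{WDY22} and of $\ell_p$-margins with $p>1$ in \cite{DRSY22}. Kur and Pathak \cite{KP26} recently reproved and refined the regression result without Gaussian comparison, using the facets of Gaussian polytopes. Exact limits for maximum margin classifiers with proportional $n$ and $d$ are derived from the CGMT in \cite{MRSY25,LS22}.

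\paragraph{Related work on proof techniques}
Both of our devices have a history. Controlling a Gaussian process through the distance from $h$ to a dilated subdifferential, which for the $\ell_1$-norm means soft thresholding, is standard in compressed sensing \cite{Sto09,CRPW12,ALMT14} and for the Lasso \cite{OTH13}. A related clipping argument is used for noiseless regression with $d\gg n$ in \cite{KRDM26}. That pointwise convergence locates the minimizers of convex random functions is the convexity lemma of asymptotic statistics \cite{Pol91,HP93}, and Step~3 is a finite version of it. Our contribution is to show that, used together at one threshold, these devices reach the second-order precision that Theorems~\ref{thm:clean} and~\ref{thm:noisy} require.

\section{Future work}

The support contributes about $st^2$ to $\|h-tv\|_2^2$, and the other coordinates about $2m/t^2$. The two become comparable when $s\asymp m/L^2$. It would be interesting to determine the prediction error in that range, where we expect the leading constant to change.

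\section{Conclusion}

The tight bounds of \cite{SDY22} for clean and for noisy labels are two instances of the formula $R(\wh)\approx\rho/(\pi\nu_0\sqrt L)$. After Gaussian comparison, this formula follows from one subgradient inequality, one Taylor expansion and the concentration of a bounded number of sums.

\appendix

\section{Preliminary technical tools}\label{app:tools}

\subsection{Gaussian comparison}

\begin{theorem}[{(C)GMT; \cite{Gor88}, \cite[Theorem~3]{TOH15}}]\label{thm:cgmt}
Let $W\in\RR^{n\times d}$, $g\in\RR^n$ and $h\in\RR^d$ have i.i.d.\ standard normal entries. Let $K\subset\RR^d$ and $\Lambda\subset\RR^n$ be non-empty and compact, let $F$ be continuous on $K\times\Lambda$, and put
\begin{align*}
\Phi&=\min_{w\in K}\max_{\lambda\in\Lambda}\ \ip\lambda{Ww}+F(w,\lambda),\\
\Psi&=\min_{w\in K}\max_{\lambda\in\Lambda}\ \|w\|_2\ip\lambda g+\|\lambda\|_2\ip hw+F(w,\lambda).
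\end{align*}
Then $\PP(\Phi<\gamma)\le2\PP(\Psi\le\gamma)$ for all $\gamma\in\RR$. If $K$ and $\Lambda$ are convex and $F$ is convex in $w$ and concave in $\lambda$, then also $\PP(\Phi>\gamma)\le2\PP(\Psi\ge\gamma)$.
\end{theorem}

\subsection{Gaussian tails and concentration}

The next two lemmas are textbook facts. We prove them in the form that we need.

\begin{lemma}\label{lem:tail}
If $d/m$ is large enough and $t=t_m$, then $t^2=2\log(d/m)+O(\log\log(d/m))$ and
\[
\EE(|G|-t)_+^j=\frac md\,\frac{j!}{t^j}\big(1+O(t^{-2})\big)\quad(j=1,2),
\qquad
\EE\big[e^{(G^2-t^2)_+/4}-1\big]\lesssim\frac md .
\]
\end{lemma}

\begin{proof}
For $f\ge0$,
\[
\EE\big[f(|G|-t)\,;\,|G|>t\big]=\sqrt{2/\pi}\;e^{-t^2/2}\int_0^\infty f(r)\,e^{-tr-r^2/2}\,dr .
\]
Since $1-r^2/2\le e^{-r^2/2}\le1$, the integral equals $j!\,t^{-j-1}(1+O(t^{-2}))$ for $f(r)=r^j$, $j=0,1,2$. It is at most $2/t$ for $f(r)=e^{(2tr+r^2)/4}$. The case $j=0$ gives $m/d\asymp e^{-t^2/2}/t$ and hence the first claim. Dividing the other cases by it gives the rest.
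\end{proof}

\begin{lemma}[Bernstein's inequality]\label{lem:bern}
Let $X_i\ge0$ be finitely many independent variables with $\sum_i\EE[e^{X_i/B}-1]\le Bm$ for some $B\ge1$. Then for $0<\epsilon\le1$,
\[
\PP\Big(\Big|\sum_i(X_i-\EE X_i)\Big|>\epsilon m\Big)\le2\exp\Big(-\frac{\epsilon^2m}{4B^3}\Big).
\]
\end{lemma}

\begin{proof}
For $|\zeta|\le1/B$, comparing power series gives $e^{\zeta X_i}\le1+\zeta X_i+\zeta^2B^2(e^{X_i/B}-1)$. Hence $\EE\exp(\zeta\sum_i(X_i-\EE X_i))\le\exp(\zeta^2B^3m)$. Apply Markov's inequality with $\zeta=\pm\epsilon/(2B^3)$.
\end{proof}

\section{Proof of Theorems~\ref{thm:clean} and~\ref{thm:noisy}}\label{app:main}

The first proposition collects all probabilistic estimates. It is proved in Appendix~\ref{app:grid}.

\begin{proposition}\label{prop:grid}
There are a deterministic number $\psi_0\asymp1$ and a positive definite quadratic form $Q$ on $\RR^2$, with $Q$ depending only on the noise model, such that the following holds. For every integer $1\le N\le t$ there is an event $\Ev$, with $\PP(\Ev^c)\lesssim N^2e^{-c\delta^4m}$, on which
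\begin{gather}
\|b\|_2,\ \|h-tv\|_2=\frac{\sqrt{2m}}{t}\big(1+O(\delta)\big),\qquad
\ip hb=m\big(1+O(\delta)\big),\label{eq:b}\\
\phi_n(1,\eta_0\pm\delta)=\rho+O(\delta),\label{eq:ends}\\
\psi_n(u_0+\delta k)=\psi_0+\delta^2\big(Q(k)+O(1+\|k\|_\infty)\big)
\quad\text{for all }k\in\ZZ^2,\ \|k\|_\infty\le N.\label{eq:grid}
\end{gather}
The constants do not depend on $N$.
\end{proposition}

The two steps of the scheme are now deterministic.

\begin{proposition}[Localization]\label{prop:loc}
There is a constant $C_0$, independent of $N$, such that on $\Ev$ we have $\psi_n\le\psi_0+C_0\delta^2$ on the square $u_0+\delta[-1,1]^2$, and some admissible $w$ satisfies
\[
\|w\|_1\le M:=\frac{\sqrt m}{t}\,(\psi_0+C_0\delta^2).
\]
\end{proposition}

\begin{proposition}[Uniform convergence]\label{prop:unif}
Let $M'=(1+A/L^2)M$. If $N$ is a large enough constant, then on $\Ev$ every admissible $w$ with $\|w\|_1\le M'$ satisfies $\|u(w)-u_0\|_\infty<2N\delta$.
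\end{proposition}

We first deduce the theorems. Fix $N$ as in Proposition~\ref{prop:unif}, and take $\kappa$ so large that $t\ge N$. Apply the second part of Proposition~\ref{prop:gmt} to $\{w:\|w\|_1\le M\}$, and the first part to
\[
\{w:\ \|w\|_1\le M',\ \|u(w)-u_0\|_\infty\ge2N\delta\}.
\]
With probability at least $1-4\PP(\Ev^c)\ge1-Ce^{-cm/L^4}$, the first set contains an interpolator and the second does not. Then $\wh$ exists, $\|\wh\|_1\le M$, and
\[
\ip{\wh}{\ws}=\nu_0\big(1+O(\delta)\big),\qquad \|\wh_\perp\|_2=\frac{\sqrt2\rho}{t}\big(1+O(1/t)\big).
\]
The same holds for every interpolator in Remark~\ref{rem}. Now use \eqref{eq:risk}, together with $\nu_0\gtrsim1$, $\arctan r=r(1+O(r^2))$ and $t^2=2L+O(\log L)$. This gives
\[
R(\wh)=\frac{\rho}{\pi\nu_0\sqrt L}\big(1+O(L^{-1/2})\big).
\]
In the noisy case $m\asymp n$ and $\rho^2/(\pi\nu_0)^2=\kappa_\sigma$, so this is Theorem~\ref{thm:noisy}. In the noiseless case \eqref{eq:m} gives $\nu_0^{-3}=\sqrt{72\pi}\,t^2\|\ws\|_1^2/n$. Therefore
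\[
\left(\frac{\rho}{\pi\nu_0\sqrt L}\right)^3
=\frac{t^2}{2L}\cdot\frac{2\sqrt{72\pi}}{3\sqrt3\,\pi^3}\cdot\frac{\|\ws\|_1^2}{n\sqrt L}
=\Big(1+O\Big(\frac{\log L}{L}\Big)\Big)\frac{\kappa_0\|\ws\|_1^2}{n\sqrt L},
\]
and Theorem~\ref{thm:clean} follows. \qed

\subsection{Proof of Localization Proposition~\ref{prop:loc}}

By \eqref{eq:grid}, $\psi_n\le\psi_0+O(\delta^2)$ at the four corners of the square. By convexity, the same bound holds on the whole square.

For $\eta>0$ and $w=\nu_0\ws+\eta b/\|b\|_2$, the difference of the two sides of \eqref{eq:adm}, divided by $\sqrt m$, is
\[
\ell(\eta)=\frac{\ip hb}{\sqrt m\,\|b\|_2}\,\eta-\phi_n(1,\eta).
\]
By \eqref{eq:b} and \eqref{eq:ends},
\[
\ell(\eta_0\pm\delta)=\frac t{\sqrt2}(\eta_0\pm\delta)\big(1+O(\delta)\big)-\rho+O(\delta)=\pm\frac1{\sqrt2\,t}+O(t^{-2}).
\]
For large $t$ the continuous function $\ell$ thus vanishes at some $\eta>0$ with $|\eta-\eta_0|<\delta$. The corresponding $w$ satisfies \eqref{eq:adm} with equality, and $(1,\eta)$ lies in the square. By \eqref{eq:b}, the last term of \eqref{eq:upper} is $O(\delta/t)\cdot O(1/t)=O(\delta^2)$. Hence $t\|w\|_1/\sqrt m\le\psi_0+O(\delta^2)$. \qed

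\subsection{Proof of Uniform Convergence Proposition~\ref{prop:unif}}

Consider the convex set
\[
\Gamma=\{k\in\RR^2:\ \psi_n(u_0+\delta k)\le tM'/\sqrt m\}.
\]
By \eqref{eq:lower}, it suffices to show that $\|k\|_\infty<2N$ on $\Gamma$.

By Proposition~\ref{prop:loc}, $\Gamma$ contains $[-1,1]^2$. Moreover $tM'/\sqrt m=\psi_0+O(\delta^2)$, whereas \eqref{eq:grid} gives $\psi_n(u_0+\delta k)\ge\psi_0+\delta^2(cN^2-CN)$ for $k\in\ZZ^2$ with $\|k\|_\infty=N$. None of these constants depends on $N$. So for a large constant $N$, the set $\Gamma$ contains no integer point of sup-norm $N$.

Suppose that $\Gamma$ has a point of sup-norm at least $2N$. Since $0\in\Gamma$, it has a point $k$ of sup-norm exactly $2N$. Taking midpoints with $[-1,1]^2$ shows that $\Gamma\supset k/2+[-\frac12,\frac12]^2$. Rounding the coordinates of $k/2$ to nearest integers then gives an integer point of $\Gamma$ of sup-norm $N$, a contradiction. \qed

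\section{Technical Lemmas}

\subsection{Application of the (C)GMT: Proof of Proposition~\ref{prop:gmt}}\label{app:gmt}

We may assume $K\ne\emptyset$. The vector $(x_i)_\perp$ is symmetric and independent of $(y_i,z_i)$. So, jointly in $w$, the vector $(y_i\ip{x_i}w)_{i\le n}$ has the law of $\ip w{\ws}z+Ww_\perp$, where $W$ is a standard Gaussian matrix independent of $z$.

The direction $\ws$ does not meet $W$, and we handle it by a small perturbation (cf.\ \cite[Theorem~10]{KZSS21}). For $\varepsilon\ge0$ let $T_\varepsilon w=w_\perp+\varepsilon\ip w{\ws}\ws$. With $\Lambda=\{\lambda\ge0:\|\lambda\|_2\le1\}$, put
\begin{align*}
\Phi_\varepsilon&=\min_{w\in K}\max_{\lambda\in\Lambda}\ \big\langle\lambda,\ \one-\ip w{\ws}z-WT_\varepsilon w\big\rangle,\\
\Psi_\varepsilon&=\min_{w\in K}\max_{\lambda\in\Lambda}\ \big\langle\lambda,\ \one-\ip w{\ws}z-\|T_\varepsilon w\|_2\,g\big\rangle-\|\lambda\|_2\ip h{T_\varepsilon w}.
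\end{align*}
For $\varepsilon>0$ the map $T_\varepsilon$ is linear and invertible. Conditionally on $z$, Theorem~\ref{thm:cgmt} therefore applies to $(\Phi_\varepsilon,\Psi_\varepsilon)$, in the variable $T_\varepsilon w$ and with $(-W,-g,-h)$. Since $K$ and $\Lambda$ are bounded, $\Phi_\varepsilon\to\Phi_0$ and $\Psi_\varepsilon\to\Psi_0$ pointwise as $\varepsilon\to0$. By Fatou's lemma, $\PP(\Phi_0<\gamma)\le2\PP(\Psi_0\le\gamma)$, and for convex $K$ also $\PP(\Phi_0>\gamma)\le2\PP(\Psi_0\ge\gamma)$. Letting $\gamma\downarrow0$ gives, respectively,
\[
\PP(\Phi_0\le0)\le2\PP(\Psi_0\le0)\qquad\text{and}\qquad\PP(\Phi_0>0)\le2\PP(\Psi_0>0).
\]
Finally, $\Phi_0\le0$ exactly when $K$ contains an interpolator. By homogeneity in $\lambda$, $\Psi_0\le0$ exactly when $K$ contains an admissible vector. \qed

\subsection{Taylor expansion of the population loss}

Let $H(u)=\frac nm\EE(1-\alpha\nu_0Z-\eta G)_+^2$ and $\phi=\sqrt H$. Let $\omega$ be $n/m$ times the density of $\nu_0Z$, so that
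\[
H(u)=\EE\int(1-\alpha r-\eta G)_+^2\,\omega(r)\,dr .
\]
In the noiseless case $\omega(r)=e^{-r^2/(2\nu_0^2)}$ for $r>0$, and $\omega(r)=0$ otherwise. In the noisy case $n/m$ and $\nu_0$ are constants, and $z_1=\pm\ip{x_1}{\ws}$ has a density that is at most twice the standard normal one. So in both cases, with $r_-=\max\{-r,0\}$,
\begin{equation}\label{eq:omega}
\omega(r)\le Ce^{-cr_-^2}.
\end{equation}

\begin{lemma}\label{lem:taylor}
We have $\phi(u_0)=\rho+O(\delta)$. Moreover, there is $\beta>0$, depending only on the noise model, such that for $Q(k)=\frac12(\beta k_1^2+k_2^2/\rho)$ and $\|k\|_\infty\le t$,
\[
\phi(u_0+\delta k)=\phi(u_0)+\delta\Big(-\theta k_1+\frac{\sqrt2}tk_2\Big)+\delta^2\big(Q(k)+O(\|k\|_\infty)\big).
\]
\end{lemma}

\begin{proof}
The function $r\mapsto r_+^2$ has a Lipschitz derivative and is twice differentiable away from $0$. By dominated convergence, for $u\in[\frac12,2]\times[-1,1]$,
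\[
\nabla^2H(u)=2\,\EE\int_{-\infty}^{(1-\eta G)/\alpha}\begin{pmatrix}r^2&rG\\ rG&G^2\end{pmatrix}\omega(r)\,dr .
\]
Only the upper limit depends on $u$. Its size and its Lipschitz constant are $O(1+|G|)$, and $\omega$ is bounded by \eqref{eq:omega}. So $\nabla^2H$ is $O(1)$-Lipschitz on this rectangle.

Put $e_1=(1,0)$ and $\mu_j=\int_{-\infty}^1r^j\omega(r)\,dr$. Then
\[
H(e_1)=\mu_0-2\mu_1+\mu_2,\qquad\nabla H(e_1)=(2\mu_2-2\mu_1,\,0),\qquad\nabla^2H(e_1)=2\diag(\mu_2,\mu_0).
\]
We also have $\nabla\phi=\nabla H/(2\phi)$ and $\nabla^2\phi=\nabla^2H/(2\phi)-\nabla H\,\nabla H^\top/(4\phi^3)$. We claim that, up to errors $O(\delta)$,
\begin{equation}\label{eq:jet}
\phi(e_1)=\rho,\qquad\nabla\phi(e_1)=(-\theta,0),\qquad\nabla^2\phi(e_1)=\diag(\beta,1/\rho).
\end{equation}
\begin{itemize}
\item \emph{Noiseless case.} By \eqref{eq:theta}, $\omega=1+O(\delta^2)$ on $(0,1)$, so $\mu_j=\frac1{j+1}+O(\delta^2)$. Since $\rho^2=1/3$ and $\theta=\rho/2$, we obtain \eqref{eq:jet} with $\beta=3\rho/4$.
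\item \emph{Noisy case.} The definitions of $m$, $\rho$ and $\bar\nu$ give $\mu_0=1$, $H(e_1)=\rho^2$ and $\nabla H(e_1)=0$. Since $\theta=O(\delta)$, we obtain \eqref{eq:jet} with $\beta=\mu_2/\rho>0$.
\end{itemize}
In particular $H(e_1)\asymp1$, and the first two derivatives of $H$ at $e_1$ are bounded. Hence $\nabla^2\phi$ is $O(1)$-Lipschitz on a ball of constant radius around $e_1$. At distance $O(1/t)$ from $e_1$, it therefore equals $\diag(\beta,1/\rho)+O(1/t)$. Moving from $e_1$ to $u_0=e_1+(0,\sqrt2\rho/t)$ gives
\[
\phi(u_0)=\rho+O(\delta),\qquad\nabla\phi(u_0)=\big(-\theta,\ \sqrt2/t\big)+O(\delta).
\]
Taylor's formula at $u_0$ now gives the stated expansion with error $O(\delta^2\|k\|_\infty+\delta^2\|k\|_\infty^2/t)$. This is $O(\delta^2\|k\|_\infty)$ because $\|k\|_\infty\le t$.
\end{proof}

\subsection{Concentration on the grid: Proof of Proposition~\ref{prop:grid}}\label{app:grid}

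Since $N\le t$, the $(2N+1)^2$ grid points $u_0+\delta k$ lie within $O(1/t)$ of $(1,0)$. Let $\Ev$ be the event that each of the sums
\[
\sum_{i\le n}(1-\alpha\nu_0z_i-\eta g_i)_+^2\ \ \big((\alpha,\eta)\text{ a grid point}\big),\qquad
\sum_{j\notin S}b_j^2,\qquad\sum_{j\notin S}h_jb_j,\qquad\sum_{j\in S}h_j^2
\]
is within $\delta^2m$ of its mean.

\paragraph{Step 1: the probability of $\Ev$}
By a union bound, it suffices to check the hypothesis of Lemma~\ref{lem:bern} for each sum, with a constant $B$. For $\alpha\in[\frac12,2]$ and $|\eta|\le1$, the quantity $(1-\alpha r-\eta G)_+^2$ vanishes unless $r<2(1+|G|)$, and it is at most $3(1+4r_-^2+G^2)$. So by \eqref{eq:omega}, the terms $X_i$ of the first sum satisfy, for large $B$,
\[
\sum_i\EE[e^{X_i/B}-1]\le m\,\EE\int_{-\infty}^{2(1+|G|)}e^{3(1+4r_-^2+G^2)/B}\,\omega(r)\,dr\le Bm .
\]
For the next two sums, use $0\le b_j^2\le h_jb_j\le(h_j^2-t^2)_+$ and Lemma~\ref{lem:tail}. For the last one, use $\EE e^{G^2/4}=\sqrt2$ and $s\lesssim m$.

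\paragraph{Step 2: the estimates on $\Ev$}
We have $h_jb_j=b_j^2+t|b_j|$ and $s/d\lesssim\delta^3$. Lemma~\ref{lem:tail} thus gives
\[
\|b\|_2^2=2\delta m+O(\delta^2m),\qquad\ip hb=m+O(\delta m).
\]
By \eqref{eq:sparse},
\[
0\le\|h-tv\|_2^2-\|b\|_2^2=\sum_{j\in S}(h_j-tv_j)^2\le2(s+\delta^2m)+2st^2\lesssim\delta^2m .
\]
This proves \eqref{eq:b}.

At a grid point $u$ we have $H(u)\asymp1$ by Lemma~\ref{lem:taylor}. The first sum equals $m(H(u)+O(\delta^2))$, so it is non-zero, and hence $\phi_n(u)=\phi(u)+O(\delta^2)$. Lemma~\ref{lem:taylor} with $k=(0,\pm1)$ now gives \eqref{eq:ends}. Since $|\eta|\lesssim1/t$ on the grid, \eqref{eq:b} also yields
\[
\psi_n(u)=\theta\alpha+\phi(u)-\frac{\sqrt2}t\eta+O(\delta^2).
\]
Insert the expansion of Lemma~\ref{lem:taylor}. The terms linear in $k$ cancel, and we obtain \eqref{eq:grid} with
\[
\psi_0=\theta+\phi(u_0)-\frac{\sqrt2}t\eta_0=\theta+\rho+O(\delta).
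\]
By \eqref{eq:theta}, $\psi_0\asymp1$. \qed

\end{document}
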